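# Tight Bounds on Randomized Oblivious Integral Routing for Minimizing Power Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum power-cost routing problem, each traffic request in an undirected network is assigned a single path, and the goal is to minimize $\sum_e (l_e)^\alpha$. Here $l_e$ is the load of edge $e$ and $\alpha>1$ is a constant. For networks with $n$ nodes and $m$ edges, Shi, Zhang, Wu and Liu gave a randomized oblivious algorithm with competitive ratio $O(m^{\frac{\alpha-1}{\alpha+1}}\log^{\frac{2\alpha}{\alpha+1}}n\cdot\log^{\alpha-1}D)$, where demands lie in $[1,D]$.

We determine the optimal worst-case ratio up to a factor that depends only on $\alpha$. Over simple networks with at most $n$ nodes and $m$ edges, it is
$$\Theta\Big(\min\Big\{m^{\frac{\alpha-1}{\alpha+1}},\ n^{1-\frac1\alpha}\Big\}\Big).$$
This removes both logarithmic factors, and gives a polynomial improvement when $m$ exceeds $n^{1+1/\alpha}$ by a polynomial factor. We also obtain the tight bound for networks with parallel edges, where the $O(m^{\frac{\alpha-1}{\alpha+1}})$ upper bound continues to hold.

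The routing is computed in polynomial time and allows arbitrary positive demands. It achieves the same upper bound for all costs $\sum_e(l_e)^p$ with $1\le p\le\alpha$ simultaneously.

*Keywords:* Oblivious Routing, Integral Routing, Competitive Ratio, Metric Embedding, Energy Efficiency

## 1. Introduction

An instance of the minimum power-cost routing (MPR) problem consists of a connected undirected network $G(V,E)$ and a finite set of requests. We write $n=|V|$ and $m=|E|$. There are no loops, and at most $\mu$ edges join any two nodes, so $\mu=1$ for a simple network. Request $R_k$ has distinct endpoints $s_k,t_k$ and a demand $d_k>0$. The *integral constraint* says that its whole demand travels along one path. If $l_e$ is the total demand crossing $e$, the cost is $\|l\|_\alpha^\alpha=\sum_e(l_e)^\alpha$ for a fixed $\alpha>1$. This cost models the energy used by links whose speed scales with their load [1].

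A randomized *oblivious* algorithm fixes a distribution over paths for every node pair before any request is known. Each request then draws its path independently from the distribution for its endpoints. The *competitive ratio* is the supremum, over request sets, of the expected cost divided by the cost of an optimal integral routing.

Shi, Zhang, Wu and Liu [20] proved that for demands in $[1,D]$ the ratio
$$O\Big(m^{\frac{\alpha-1}{\alpha+1}}\log^{\frac{2\alpha}{\alpha+1}}n\cdot\log^{\alpha-1}D\Big) \tag{1}$$
is achievable. They also gave a lower bound of $\Omega(m^{\frac{\alpha-1}{\alpha+1}})$. Two questions remain. The first is whether the logarithmic factors are necessary. The second is what happens in dense networks, since their lower bound uses networks with $m=O(n)$. We answer both.

### 1.1. Our Results

Throughout the paper, the constants in $O$, $\Omega$ and $\Theta$ depend only on $\alpha$. Define
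$$\rho=\rho(n,m,\mu)=\min\Big\{m^{\frac{\alpha-1}{\alpha+1}},\ (\mu n^2)^{\frac{\alpha-1}{2\alpha}},\ n\Big\}.$$

**Theorem 1.** *Fix $\alpha>1$. For every connected undirected network with $n$ nodes, $m$ edges and edge multiplicity at most $\mu$, there is a randomized oblivious integral routing algorithm with competitive ratio $O(\rho)$ for arbitrary positive demands. Its path distributions can be computed in deterministic polynomial time.*

The bound is optimal in the three parameters jointly.

**Theorem 2.** *For all integers $n\ge2$, $m\ge1$ and $\mu\ge1$, there is a connected network with at most $n$ nodes, at most $m$ edges and multiplicity at most $\mu$ on which every randomized oblivious integral routing algorithm has competitive ratio $\Omega(\rho(n,m,\mu))$. This holds even if all demands equal 1.*

Like the algorithm of [20], ours needs only an upper bound on the exponent of the cost.

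**Theorem 3.** *The algorithm of Theorem 1 is $O(\rho)$-competitive for the cost $\sum_e(l_e)^p$ for every $p\in[1,\alpha]$. Neither the algorithm nor the constant depends on $p$.*

Setting $\mu=1$ gives the following.

**Corollary 4.** *Over connected simple networks with at most $n$ nodes and $m$ edges, the optimal worst-case competitive ratio is $\Theta(\min\{m^{\frac{\alpha-1}{\alpha+1}},n^{1-\frac1\alpha}\})$.*

Table 1 compares this with (1).

| $\alpha$ | Bound (1) | Corollary 4 | Exponent of $n$ when $m=\Theta(n^2)$ |
|---|---|---|---|
| 2 | $O(m^{1/3}\log^{4/3}n\log D)$ | $\Theta(\min\{m^{1/3},n^{1/2}\})$ | from $2/3$ to $1/2$ |
| 3 | $O(m^{1/2}\log^{3/2}n\log^2D)$ | $\Theta(\min\{m^{1/2},n^{2/3}\})$ | from $1$ to $2/3$ |

Table 1: Competitive ratios on simple networks.

Each of the three improvements has its own source.

- The dependence on $D$ disappears when Rosenthal's inequality replaces the grouping of demands by size.
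- To remove the power of $\log n$, we put prices on the edges and route through a nested sequence of terminal sets, starting from the endpoints of the most expensive edges. Level $i$ loses a factor $O((i+1)^2)$, and the geometric decay of the prices absorbs this loss.
- For dense networks, we shortcut paths through nodes of high degree. Only $O(\mu n^2/\rho)$ edges then remain on which path length must be controlled.

### 1.2. Related Works

Andrews et al. [1] introduced MPR. Constant ratios for fixed $\alpha$ are known offline [17] and online (see [16] for the tight analysis). Those algorithms see the other requests or the current loads.

For fractional oblivious routing, Räcke [18] obtained an $O(\log n)$ ratio for congestion. Englert and Räcke [9] extended it to every $p$-norm, and Bhaskara and Vijayaraghavan [4] made the extension constructive. Goranci et al. [14] recently showed that a single electrical routing attains the same bound. These results do not control the lengths of the paths, which the integral constraint makes essential. Hop-constrained oblivious routing [13] controls length and congestion together, with polylogarithmic losses.

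The closest work is [20], and we know of no later improvement of (1). From it we take the plan of bounding the induced $1$-norm and $\alpha$-norm of one matrix, and the use of interpolation for an unknown exponent. Our lower bound also uses its conflict between one short route and many long ones.

We borrow several other ideas. Giving important points smaller distortion is the theme of prioritized embeddings [7]. Retractions onto terminals [5] were combined with tree embeddings [12] in [8]. Separating low-degree from high-degree nodes underlies the $n^{2/3}$ bounds for unit-capacity flows and disjoint paths [11, 6], where layered dense graphs are the standard extremal examples. The packing of neighborhoods is the classical argument relating diameter to minimum degree [10]. Our precomputation uses multiplicative weights [2], in the spirit of [18].

### 1.3. Organization

Section 2 collects probabilistic tools, and Section 3 proves Theorem 2. Section 4 describes the algorithm. Section 5 bounds the cost of random path selection in terms of a matrix norm. Section 6 bounds this norm and completes the proofs of Theorems 1 and 3. Section 7 concludes.

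## 2. Probabilistic Tools

Let $q=\alpha/(\alpha-1)$ be the exponent conjugate to $\alpha$. Then
$$\rho=\min\big\{m^{1/(2q-1)},\ (\mu n^2)^{1/(2q)},\ n\big\}. \tag{2}$$
Inequalities between vectors or matrices, and absolute values of vectors, are entrywise. We identify a path with its edge set and write $\mathbf 1_S$ for the indicator vector of a set $S$.

Orient the edges arbitrarily. A signed vector $f\in\mathbb R^E$ is a *unit flow from $s$ to $t$* if its vector of net outflows is $\mathbf 1_{\{s\}}-\mathbf 1_{\{t\}}$. For $s\ne t$, flow decomposition turns $f$ in polynomial time into a random simple $s$–$t$ path $P$ with $\mathbb E\mathbf 1_P\le|f|$, supported on at most $m$ paths. For edge lengths $\lambda$, put $\operatorname{len}_\lambda(f)=\sum_g\lambda_g|f(g)|$.

**Lemma 5** (Rosenthal [19])**.** *Let $Z=\sum_kX_k$ be a finite sum of independent, bounded, non-negative random variables. For $p\ge1$,*
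$$\mathbb EZ^p\le 2^{p^2}(\mathbb EZ)^p+2^p\sum_k\mathbb EX_k^p .$$

*Proof.* The case $p=1$ is trivial. For $p>1$, write $Z^p=\sum_kX_kZ^{p-1}$ and use $Z^{p-1}\le2^{p-1}(X_k^{p-1}+(Z-X_k)^{p-1})$. By independence and Jensen's inequality,
$$\mathbb EZ^p\le2^{p-1}\sum_k\mathbb EX_k^p+2^{p-1}\,\mathbb EZ\cdot(\mathbb EZ^p)^{1-1/p}.$$
One of the two terms on the right is at least half of the left side. Hence $\mathbb EZ^p\le2^p\sum_k\mathbb EX_k^p$ or $(\mathbb EZ^p)^{1/p}\le2^p\,\mathbb EZ$. □

We use the next two results without proof.

**Lemma 6** (Călinescu, Karloff and Rabani [5])**.** *Let $(X,\delta)$ be a finite metric space and $\emptyset\ne T\subseteq X$. There is a random map $\varphi:X\to T$ that fixes every point of $T$ and satisfies $\mathbb E\,\delta(\varphi(u),\varphi(v))\le O(\log(2|T|))\,\delta(u,v)$ for all $u,v\in X$.*

**Lemma 7** (Fakcharoenphol, Rao and Talwar [12], with Steiner nodes removed by [15])**.** *Let $(X,\delta)$ be a finite metric space. There is a random tree $\mathcal T$ with node set $X$, in which each edge $ab$ has length $\delta(a,b)$, such that $\mathbb E\,\delta_{\mathcal T}(a,b)\le O(\log(2|X|))\,\delta(a,b)$ for all $a,b\in X$.*

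We need Lemma 7 in terms of flows.

**Lemma 8.** *Let $H$ be a connected graph with positive edge lengths $\lambda$ and shortest-path metric $\delta$, and let $X$ be a non-empty set of its nodes. There are vectors $\psi(a)\in\mathbb R^{E(H)}$, $a\in X$, such that for all $a,b\in X$, the vector $\psi(a)-\psi(b)$ is a unit flow from $a$ to $b$ and*
$$\operatorname{len}_\lambda(\psi(a)-\psi(b))\le O(\log(2|X|))\,\delta(a,b).$$

*Proof.* Take the random tree of Lemma 7 on $X$, rooted at a fixed point. Represent each tree edge by the unit flow from child to parent along a shortest path of $H$. Let $\psi_{\mathcal T}(a)$ be the sum of these flows along the tree path from $a$ to the root. In $\psi_{\mathcal T}(a)-\psi_{\mathcal T}(b)$ the shared tree edges cancel, leaving a unit flow from $a$ to $b$ of length at most $\delta_{\mathcal T}(a,b)$. Put $\psi=\mathbb E\psi_{\mathcal T}$ and use the convexity of $\operatorname{len}_\lambda$. □

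## 3. Lower Bounds on Competitive Ratio

*Proof of Theorem 2.* Every competitive ratio is at least 1, so we may assume $\rho\ge10$. Put
$$\tau=\lfloor\rho/10\rfloor,\qquad \kappa=\tau^{2q-2},\qquad w=\big\lceil\sqrt{\kappa/\mu}\,\big\rceil,\qquad \nu=\lceil\kappa/w^2\rceil,\qquad W=\nu w^2 .$$
Then $\nu\le\mu$ and $w\le2\sqrt\kappa$, so $\kappa\le W\le\kappa+w^2\le5\kappa$. Also $\kappa^{\alpha-1}=\tau^2$.

Take layers $V_0,\dots,V_\tau$, each with $w$ nodes numbered $1,\dots,w$. Join every two nodes in consecutive layers by $\nu$ parallel edges. Add a node $u$ adjacent to all of $V_0$, a node $v$ adjacent to all of $V_\tau$, and the edge $uv$.

By (2), the number of edges is
$$W\tau+2w+1\le10\kappa\tau=10\tau^{2q-1}\le\rho^{2q-1}\le m.$$
Since $\rho^q\le\sqrt\mu\,n$ and $\rho\le n$, the number of nodes is
$$w(\tau+1)+2\le 2\tau^q/\sqrt\mu+4\tau\le n/5+2n/5\le n.$$

For $a,b\in\{1,\dots,w\}$ and $i\in\{1,\dots,\nu\}$, consider the path from $V_0$ to $V_\tau$ that visits node $a$ in even layers and node $b$ in odd layers, always using the $i$-th parallel edge. These $W$ paths are edge-disjoint and have length $\tau$. Create a unit request between the endpoints of each path. Given an oblivious algorithm, there are two cases.

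1. *Some request avoids $uv$ with probability at least $1/2$.* Present this request alone. A path that avoids $uv$ has at least $\tau$ edges, while the optimum is at most 3. The ratio is at least $\tau/6$.

2. *Every request uses $uv$ with probability more than $1/2$.* Present all $W$ requests. By Jensen's inequality, the expected cost of $uv$ is at least $(W/2)^\alpha$. The disjoint paths cost $W\tau$. The ratio is at least $2^{-\alpha}\kappa^{\alpha-1}/\tau=2^{-\alpha}\tau$.

As $\tau\ge\rho/20$, the theorem follows. □

The proof uses only the distribution of each individual path. It therefore also applies to algorithms that correlate their choices or know the size of the demand being routed.

## 4. Algorithm Description

From now on $m\ge2$, as the case $m=1$ is trivial. For a matrix $A$, we write $A_e$ for its column $e$ and $\|A\|_p=\max_{x\ne0}\|Ax\|_p/\|x\|_p$ for its induced norm.

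**Definition 1** (Template)**.** *A template assigns to each pair of distinct nodes $s,t$ a distribution over simple $s$–$t$ paths. We write $z_{st}(g)$ for the probability that the path contains the edge $g$.*

**Definition 2** (Bounded template)**.** *Let $A\in\mathbb R_{\ge0}^{E\times E}$ and $h\ge0$. A template is $(A,h)$-bounded if, for every pair $s,t$ and every simple $s$–$t$ path $Q$, there are vectors $\xi_e\in\mathbb R^E$, $e\in Q$, with*
$$0\le\xi_e\le A_e,\qquad \|\xi_e\|_1\le h,\qquad z_{st}\le\sum_{e\in Q}\xi_e .$$

This relaxes the path-additivity of [20], which corresponds to $\xi_e=A_e$. Letting $\xi_e$ depend on $Q$ is what allows us to shortcut paths. By averaging the vectors $\xi_e$, the uniform mixture of $(A^{(j)},h)$-bounded templates, $j=1,\dots,J$, is $(\frac1J\sum_jA^{(j)},h)$-bounded.

**Definition 3** (Price vector)**.** *A price vector is a vector $y\in\mathbb R^E$ with $\|y\|_q\le1$ and $y_e\ge1/(4m)$ for all $e$.*

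The algorithm relies on the following subroutine, which we construct in Section 6.

**Lemma 9.** *There are numbers $h=O(\rho)$ and $\Gamma=O(\rho^{q/\alpha})$ with the following property. Given a price vector $y$, one can compute in polynomial time a non-negative matrix $A$ and an $(A,h)$-bounded template such that $\|A^{\top}y\|_q^q\le\Gamma$.*

The algorithm has two phases.

1. **Precomputation Phase.** Start with weights $\omega_g=1$ for all $g\in E$. Repeat the following $J=\lceil m\ln m\rceil$ times.

   (a) Put $b=\omega/\|\omega\|_1$ and $y_g=\big(\frac12(b_g+\frac1m)\big)^{1/q}$. This is a price vector.

   (b) Apply Lemma 9 to $y$, obtaining a matrix $A$ and a template.

   (c) For each $g\in E$, multiply $\omega_g$ by $1+\gamma_g/(2m\Gamma)$, where
   $$\gamma_g=y_g^{1-q}\sum_eA(g,e)\,(A^\top y)_e^{q-1}. \tag{3}$$

   Output the uniform mixture of the $J$ templates. Let $\bar A$ be the average of the $J$ matrices.

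2. **Sampling Phase.** Each request draws its path independently from the output template.

## 5. Randomized Path Selection

**Theorem 10.** *Suppose that a template is $(A,h)$-bounded, and let $\beta=\max\{h,\|A\|_\alpha^\alpha\}$. For every $p\in[1,\alpha]$, independent sampling from the template is $2^{\alpha^2+1}\beta$-competitive for the cost $\sum_e(l_e)^p$.*

*Proof.* Fix $p$ and a request set. Let $Q_k$ be the simple path of $R_k$ in an optimal solution, and let $x$ be the load vector of this solution. Write $z_k=z_{s_kt_k}$, and let $\xi_{k,e}$, $e\in Q_k$, be the vectors of Definition 2. Define a matrix $A'$ by
$$A'_e=\frac1{x_e}\sum_{k:\,e\in Q_k}d_k\,\xi_{k,e}$$
when $x_e>0$, and $A'_e=0$ otherwise. The expected load satisfies
$$\mathbb E\,l=\sum_kd_kz_k\le A'x.$$

For $x_e>0$, the column $A'_e$ is a convex combination of the vectors $\xi_{k,e}$. Hence $\|A'\|_1\le h\le\beta$. Also $0\le A'\le A$, so $\|A'\|_\alpha\le\beta^{1/\alpha}$. Choose $\theta\in[0,1]$ with $1/p=1-\theta+\theta/\alpha$. The Riesz–Thorin theorem [3], applied to the non-negative matrix $A'$, gives
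$$\|A'\|_p\le\|A'\|_1^{1-\theta}\|A'\|_\alpha^\theta\le\beta^{1/p}.$$
Thus $\|\mathbb E\,l\|_p^p\le\beta\|x\|_p^p$.

Next, $\|z_k\|_1\le h|Q_k|$. Since $p\ge1$,
$$\sum_kd_k^p\|z_k\|_1\le h\sum_e\sum_{k:\,e\in Q_k}d_k^p\le h\|x\|_p^p .$$
Applying Lemma 5 to the load of each edge and summing,
$$\mathbb E\|l\|_p^p\le2^{p^2}\|\mathbb E\,l\|_p^p+2^p\sum_kd_k^p\|z_k\|_1\le2^{\alpha^2+1}\beta\,\|x\|_p^p. \qquad\square$$

## 6. Minimizing Induced Norms

We first prove Lemma 9, and then show that $\|\bar A\|_\alpha^\alpha=O(\rho)$. Fix
$$\varepsilon=\frac1{4q\alpha}<\frac14 .$$
If $\rho<n$, then $\rho$ is one of the first two terms of (2). Since $m\le\mu n^2$, in both cases
$$m\le\rho^{2q},\qquad\text{and hence}\qquad m^{2\varepsilon}\le\rho^{1/\alpha}. \tag{4}$$

### 6.1. Routing Through Nested Terminal Sets

The next lemma removes the logarithmic loss. In (6) we give up a small power of $c_e$, and in exchange neither $\rho$ in (5) nor $1/\rho$ in (6) is multiplied by a logarithm.

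**Lemma 11.** *Let $S\subseteq E$ and $o\in V$. Let $c\in\mathbb R^E$ satisfy $\|c\|_{2q}\le1$ and $c_e\ge1/(12m)$ for all $e$. One can compute in polynomial time unit flows $f_v$ from each $v\in V$ to $o$ such that, for every edge $e=uv$, the vector $F_e=|f_u-f_v|$ satisfies*
$$\sum_{g\in S}F_e(g)=O(\rho+\log^3m), \tag{5}$$
$$\sum_{g\in E}c_gF_e(g)=O\big(c_e^{1-\varepsilon}+\mathbf 1_S(e)/\rho\big). \tag{6}$$

*Proof.* These conditions form a linear program of polynomial size, so it suffices to prove that the flows exist. Give each edge the length
$$\lambda_e=c_e^{1-\varepsilon}+\mathbf 1_S(e)/\rho .$$

*The levels.* For $i\ge0$, let $E_i=\{e:c_e\le2^{-i}\}$ and $G_i=(V,E_i)$. Let $\delta_i$ be the shortest-path distance in $G_i$ under $\lambda$, which is infinite between components. Let $T_i$ consist of $o$ and all endpoints of edges outside $E_i$. Then $T_i\subseteq T_{i+1}$ and $\delta_i\le\delta_{i+1}$.

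We have $E_0=E$ and $T_0=\{o\}$. Let $L$ be the first index with $E_L=\emptyset$. Then $L=O(\log m)$ and $T_L=V$. Since $\|c\|_{2q}\le1$, at most $2^{2qi}$ edges lie outside $E_i$, so
$$\log(2|T_i|)=O(i+1).$$
Every component of $G_i$ meets $T_i$. Indeed, either it is all of $V$ and contains $o$, or an edge outside $E_i$ leaves it.

For $0\le i\le L$, apply Lemma 6 to each component of $G_i$, with its nodes in $T_i$ as terminals. This gives a random map $\varphi_i:V\to T_i$ that fixes $T_i$ and keeps each node in its component of $G_i$. For $u,v$ in one component,
$$\mathbb E\,\delta_i(\varphi_i(u),\varphi_i(v))\le O(i+1)\,\delta_i(u,v). \tag{7}$$
The map $\varphi_0$ is constantly $o$, and $\varphi_L$ is the identity.

For $0\le i<L$, apply Lemma 8 to each component of $G_i$, taking $X$ to be its nodes in $T_{i+1}$. This gives vectors $\psi_i(a)$, $a\in T_{i+1}$, supported on $E_i$. For $a,b\in T_{i+1}$ in one component of $G_i$, the vector $\psi_i(a)-\psi_i(b)$ is a unit flow from $a$ to $b$, and
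$$\operatorname{len}_\lambda(\psi_i(a)-\psi_i(b))\le O(i+1)\,\delta_i(a,b). \tag{8}$$

*The flows.* Define
$$f_v=\sum_{i=0}^{L-1}\mathbb E\big[\psi_i(\varphi_{i+1}(v))-\psi_i(\varphi_i(v))\big]. \tag{9}$$
Both $\varphi_{i+1}(v)$ and $\varphi_i(v)$ lie in $T_{i+1}$ and in the component of $v$ in $G_i$. So the $i$-th bracket is a unit flow from $\varphi_{i+1}(v)$ to $\varphi_i(v)$. The net outflows telescope, and $f_v$ is a unit flow from $v$ to $o$.

*The estimates.* Fix an edge $e=uv$, and let $j<L$ satisfy $2^{-j-1}<c_e\le2^{-j}$. For $i>j$ we have $u,v\in T_i$, so the $i$-th term of (9) vanishes for both nodes. Hence $f_u-f_v=\sum_{i=0}^j\Delta_i$, where
$$\Delta_i=\mathbb E\big[\psi_i(\varphi_{i+1}(u))-\psi_i(\varphi_{i+1}(v))\big]-\mathbb E\big[\psi_i(\varphi_i(u))-\psi_i(\varphi_i(v))\big].$$
For $i\le j$ we have $e\in E_i$, so all the points in this expression lie in one component of $G_i$. We claim that, for $k\in\{i,i+1\}$,
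$$\mathbb E\,\delta_i(\varphi_k(u),\varphi_k(v))\le O(i+1)\,\lambda_e .$$
If $k\le j$, then $e\in E_k$, and the claim follows from $\delta_i\le\delta_k$ and (7). If $k=j+1$, then $\varphi_k$ fixes $u$ and $v$, and $\delta_i(u,v)\le\lambda_e$. Combining the claim with (8) gives
$$\operatorname{len}_\lambda(\Delta_i)\le O((i+1)^2)\,\lambda_e .$$

The vector $\Delta_i$ is supported on $E_i$, where $c_g\le2^{-\varepsilon i}\lambda_g$. Therefore
$$\sum_gc_gF_e(g)\le\sum_{i=0}^j2^{-\varepsilon i}\,O((i+1)^2)\,\lambda_e=O(\lambda_e),$$
which is (6). For $g\in S$ we have $1\le\rho\lambda_g$. Therefore
$$\sum_{g\in S}F_e(g)\le O((j+1)^3)\,\rho\lambda_e\le O((j+1)^3)\big(\rho\,2^{-(1-\varepsilon)j}+1\big)=O(\rho+L^3),$$
which is (5). □

### 6.2. Shortcutting in Dense Networks

The term $\mathbf 1_S(e)/\rho$ in (6) is affordable when $|S|=O(\rho^{2q-1})$. We now choose such a set $S$ so that path length outside it can be bounded directly.

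**Lemma 12.** *Suppose $\rho<n$, and let $y$ be a price vector. One can compute in polynomial time a set $S\subseteq E$ with $|S|=O(\rho^{2q-1})$, and sets $\sigma(e)\subseteq E$ with $e\in\sigma(e)$ for every edge $e$, such that the following hold.*

*(a) The numbers $c_e=\frac13\sum_{g\in\sigma(e)}y_g$ satisfy $y_e/3\le c_e\le m^\varepsilon y_e$ and $\|c\|_{2q}\le1$.*

*(b) Every simple path $P$ can be transformed in polynomial time into a simple path $P'$ with the same endpoints and*
$$P'\subseteq\bigcup_{e\in P}\sigma(e),\qquad P'\cap S\subseteq P,\qquad|P'\setminus S|=O(\rho).$$

*Proof.* If $\rho^{2q-1}=m$, take $S=E$, $\sigma(e)=\{e\}$ and $P'=P$. Otherwise $\rho^{2q}=\mu n^2$, and we proceed as follows.

First put into $S$ all edges with $y_e>1/\rho$. There are at most $\rho^q\le\rho^{2q-1}$ of them. All prices lie in $[m^{-3},1]$. So the other edges can be divided into $K=\lceil3/\varepsilon\rceil=O(1)$ classes, in each of which prices differ by a factor of at most $m^\varepsilon$.

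Treat each class as a separate graph on $V$. While some non-isolated node has fewer than $n/\rho$ distinct neighbors in this graph, move its edges in the class to $S$. Each node is processed at most once per class. In total this adds at most
$$Kn\cdot\mu n/\rho=K\rho^{2q-1}$$
edges to $S$.

Let $H$ be what remains of a class. Choose a maximal set of non-isolated nodes whose pairwise hop distances in $H$ are at least 3, and call them *centers*. Their neighborhoods are disjoint and have size at least $n/\rho$, so there are at most $\rho$ centers. By maximality, every non-isolated node is within two hops of a center.

For an edge $e$ of $H$, let $\sigma(e)$ consist of $e$ and a path of at most two edges of $H$ from an endpoint of $e$ to a center. The *label* of $e$ is the pair formed by its class and this center. There are at most $K\rho$ labels. For $e\in S$, put $\sigma(e)=\{e\}$.

To prove (a), note that $\sigma(e)$ contains $e$ and has at most three edges, each of price at most $m^\varepsilon y_e$. This gives the bounds on $c_e$. For $e\in S$ we have $c_e^{2q}\le y_e^q$. For $e\notin S$ we have $y_e\le1/\rho$, so (4) gives
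$$c_e^{2q}\le m^{2q\varepsilon}\rho^{-q}y_e^q\le\rho^{q/\alpha-q}y_e^q\le y_e^q .$$
Summing over $e$ yields $\|c\|_{2q}\le1$.

To prove (b), traverse $P$ and keep the edges of $S$ as they are met. On meeting an edge $e\notin S$, let $e'$ be the last edge of $P$ with the same label, possibly $e$ itself. The edge set $\sigma(e)\cup\sigma(e')$ is connected through their common center, has at most six edges, and is disjoint from $S$. Replace the part of $P$ from the start of $e$ to the end of $e'$ by a path in this set, and continue after $e'$.

Each label causes at most one replacement. The resulting walk therefore uses at most $6K\rho$ edges outside $S$, and its edges in $S$ belong to $P$. Deleting cycles gives $P'$. □

### 6.3. The Subroutine

*Proof of Lemma 9.* We construct a set $S$, a matrix $B\ge I$, a transformation $P\mapsto P'$, and unit flows $f_v$ to a common root. Let $F$ be the matrix with columns $F_e=|f_u-f_v|$ for $e=uv$, and put $A=BF$.

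*Case 1: $\rho<n$.* Take $S$, $\sigma$, $c$ and the transformation from Lemma 12. Let $B$ have columns $\mathbf 1_{\sigma(e)}$, so that $B^\top y=3c$. Since $c_e\ge y_e/3\ge1/(12m)$, Lemma 11 applies to $S$ and $c$ and provides the flows.

By Lemma 12(a),
$$c_e^{1-\varepsilon}\le(12m)^\varepsilon c_e\le12\,m^{2\varepsilon}y_e.$$
As $A^\top y=3F^\top c$, equations (6) and (4) give
$$\|A^\top y\|_q=O\big(m^{2\varepsilon}\|y\|_q+|S|^{1/q}/\rho\big)=O\big(\rho^{1/\alpha}+\rho^{1-1/q}\big)=O(\rho^{1/\alpha}).$$
By (4) we also have $\log^3m=O(\rho)$, so the right side of (5) is $O(\rho)$.

*Case 2: $\rho=n$.* Take $S=\emptyset$, $B=I$ and $P'=P$. Lemma 8, with $X=V$ and $\lambda=y$, shows that there are flows with $\sum_gy_gF_e(g)\le O(\log(2n))\,y_e$ for every $e$. They can be found by linear programming. Then $\|A^\top y\|_q=O(\log(2n))=O(\rho^{1/\alpha})$.

In both cases $\|A^\top y\|_q^q=O(\rho^{q/\alpha})$. Moreover, for every simple path $P$ and every edge $e$,
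$$\mathbf 1_{P'}\le B\mathbf 1_P,\qquad P'\cap S\subseteq P,\qquad|P'\setminus S|=O(\rho),\qquad\sum_{g\in S}F_e(g)=O(\rho). \tag{10}$$

*The template.* For a pair $s,t$, decompose the unit flow $f_s-f_t$ into a random simple path $P$ with $\mathbb E\mathbf 1_P\le|f_s-f_t|$. The template uses $P'$. Write $z=\mathbb E\mathbf 1_{P'}$.

Let $Q$ be any simple $s$–$t$ path. Telescoping along $Q$ gives $|f_s-f_t|\le\sum_{e\in Q}F_e$. Hence (10) implies
$$z\le\sum_{e\in Q}A_e,\qquad z(g)\le\sum_{e\in Q}F_e(g)\ \text{ for }g\in S,\qquad\sum_{g\notin S}z(g)=O(\rho). \tag{11}$$
For $e\in Q$, define
$$\xi_e(g)=\begin{cases}F_e(g)&\text{if }g\in S,\\ \min\{z(g),A(g,e)\}&\text{if }g\notin S.\end{cases}$$
Since $B\ge I$, we have $0\le\xi_e\le A_e$. The last bounds in (10) and (11) give $\|\xi_e\|_1=O(\rho)$.

It remains to check that $\sum_{e\in Q}\xi_e\ge z$. On $S$ this is the second inequality of (11). For $g\notin S$, the first inequality of (11) gives
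$$\sum_{e\in Q}\min\{z(g),A(g,e)\}\ge\min\Big\{z(g),\sum_{e\in Q}A(g,e)\Big\}=z(g).$$
So the template is $(A,h)$-bounded with $h=O(\rho)$. □

### 6.4. Averaging over Prices

**Theorem 13.** *The Precomputation Phase produces a matrix with $\|\bar A\|_\alpha^\alpha=O(\rho)$.*

*Proof.* Consider one round. For any $x\ge0$, Hölder's inequality gives, as in Schur's test,
$$(A^\top x)_e^q=\Big(\sum_gA(g,e)\,y_g\cdot\frac{x_g}{y_g}\Big)^q\le(A^\top y)_e^{q-1}\sum_gA(g,e)\,y_g^{1-q}x_g^q .$$
Summing over $e$ and using (3),
$$\|A^\top x\|_q^q\le\sum_g\gamma_gx_g^q. \tag{12}$$

By (3) and Lemma 9, we also have $\sum_g\gamma_gy_g^q=\|A^\top y\|_q^q\le\Gamma$. Since $y_g^q=\frac12(b_g+\frac1m)$, it follows that
$$\sum_gb_g\gamma_g\le2\Gamma,\qquad0\le\gamma_g\le2m\Gamma. \tag{13}$$
So each round multiplies $\|\omega\|_1$ by at most $1+1/m$.

Let $\bar\gamma_g$ be the average of $\gamma_g$ over the $J$ rounds. Using $1+r\ge2^r$ for $r\in[0,1]$ and $J\ge m\ln m$, the final weights satisfy
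$$2^{J\bar\gamma_g/(2m\Gamma)}\le\omega_g\le m\exp(J/m)\le\exp(2J/m).$$
Hence $\bar\gamma_g\le4\Gamma/\ln2<6\Gamma$ for every $g$. By convexity and (12),
$$\|\bar A^\top x\|_q^q\le\sum_g\bar\gamma_gx_g^q\le6\Gamma\|x\|_q^q\qquad\text{for all }x\ge0.$$
As $\bar A$ is non-negative, duality gives $\|\bar A\|_\alpha=\|\bar A^\top\|_q\le(6\Gamma)^{1/q}=O(\rho^{1/\alpha})$. □

*Proof of Theorems 1 and 3.* By Lemma 9, the output template is $(\bar A,O(\rho))$-bounded. Theorems 13 and 10 show that it is $O(\rho)$-competitive for every $p\in[1,\alpha]$.

The precomputation makes $O(m\log m)$ calls to a deterministic polynomial-time subroutine. Irrational numbers arise only as fixed powers, and constant-factor rational approximations of them suffice. In particular, $y$ remains a price vector if it is rounded down by a factor of at most 2. The numbers $\gamma_g$ and the right-hand sides of the linear programs may be rounded up. These changes affect only the constants, including those in (13) and in the update rule. □

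**Remark.** As in [20], $O(\log m)$ random bits per request are enough. Each pair uses at most $Jm$ paths, with probabilities $\pi_i$. Let $r=\lceil\log_2(Jm)\rceil$. Since $\sum_i\lfloor2^{r+1}\pi_i\rfloor\ge2^r$, we can replace the $\pi_i$ by multiples of $2^{-r}$ that sum to 1 and are at most $2\pi_i$. The new template is $(2\bar A,O(\rho))$-bounded.

## 7. Conclusion

For every fixed $\alpha>1$, the optimal worst-case competitive ratio of randomized oblivious integral routing, over undirected networks with at most $n$ nodes, at most $m$ edges and multiplicity at most $\mu$, is
$$\Theta\Big(\min\Big\{m^{\frac{\alpha-1}{\alpha+1}},\ (\mu n^2)^{\frac{\alpha-1}{2\alpha}},\ n\Big\}\Big).$$
It does not depend on the range of the demands. A single template, computable in polynomial time, attains this bound for all exponents in $[1,\alpha]$.

Our bounds are tight for the worst network of a given size, and individual networks may admit much smaller ratios. We leave open whether the best ratio of a given network can be approximated within a constant factor in polynomial time. We have also not optimized the dependence of the constants on $\alpha$.
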